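\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Domain}{\mathcal D}
\newcommand{\catzero}{\mbox{\sc cat($0$)}}
\newcommand{\catone}{\mbox{\sc cat($1$)}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\smax}{smax}

\begin{document}

\title[Undecidability of simple pursuit]{Undecidability of simple pursuit
on polynomial balls of curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that in each dimension $n\ge9$, no algorithm decides whether an
evader can escape simple pursuit on a \catone\ domain
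$\{G\le0\}\subset\R^n$, even when $G$ is a polynomial with integer
coefficients and the domain is a smooth ball. On the balls of this class
where the pursuer always wins, the time for which the evader can keep its
distance has no computable bound in terms of the size of $G$. The existence
of a closed local geodesic is undecidable for the same class. The proof
turns any Turing machine into a ball all of whose bi-infinite local
geodesics follow computations of that machine.
\end{abstract}

\maketitle

\section{Introduction}

This paper does two things:
\begin{enumerate}
\item We prove lower bounds for \emph{simple pursuit}, in which the pursuer
always heads directly for the evader. Alexander, Bishop and Ghrist
\cite{ABG} showed that on a compact \catone\ space, escape from a
separation less than $\pi$ requires a bi-infinite local geodesic. We show
that this criterion cannot be made effective. For each $n\ge9$ it is
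undecidable whether the evader can escape on a \catone\ ball in $\R^n$
given by one integer polynomial inequality. When it cannot, no computable
function of the size of the polynomial bounds the duration of the chase
(Theorem~\ref{thm:main}).
\item We obtain these bounds from a construction of \emph{polynomial balls
that compute}. From a Turing machine we produce such a ball in which every
bi-infinite local geodesic carries out a computation of the machine
(Theorem~\ref{thm:simulation}). For one of these balls, the limiting
geodesic supplied by \cite{ABG} exists but can be neither closed nor
computable.
\end{enumerate}

The facts that we take from comparison geometry, real algebraic geometry
and computability are stated in the appendix. Results of \cite{ABG} are
cited by their numbers in the arXiv version.

\subsection{Motivation}

On a \catzero\ domain, simple pursuit is governed by the diameter $\Delta$.
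The estimates that prove Theorems 4 and 21 of \cite{ABG} combine to show
that a continuous pursuer reduces the separation from $2$ to $1$ in time
$O(\Delta^2)$. The total curvature estimate survives on \catone\ domains,
but the conclusion drawn from it there, \cite[Proposition 16]{ABG}, is only
qualitative. The applications proposed in \cite{ABG} are to configuration
spaces of high dimension, and these are usually described by polynomials.
One would therefore like a test for capture, and a bound on its duration,
in terms of such a description.

Sufficient conditions are known on both sides. Bramson, Burdzy and Kendall
\cite{BBK} proved, for suitably regular Euclidean domains, that the pursuer
wins if all loops contract at a uniform rate, and that a stable closed
geodesic lets the evader win. Closed geodesics do not tell the whole story:
Bangert and R\"ottgen \cite{BR} constructed a Riemannian $4$-ball with
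strictly convex boundary that has a complete geodesic and no closed one. On
the side of complexity, Reif and Tate \cite{RT} proved exponential-time
hardness for a game of optimal pursuit among polyhedral obstacles.

Many mechanical systems are known to simulate Turing machines, among them
light rays \cite{RTY}, potential wells \cite{Tao} and planar billiards
\cite{MR}. Those results concern the fate of a trajectory with a given
initial condition. Here we must control \emph{all} local geodesics, and in
a domain with boundary they branch. We also cannot lay out the flow chart
of a machine as a system of corridors, as is done in \cite{MR}, since a
domain that is not simply connected has a closed geodesic whatever the
machine does.

We borrow two ideas. The coding of a machine by affine maps of the plane is
due to Moore \cite{Moore}, and its use with Hooper's theorem to get
undecidability of a property of all orbits appears in \cite{BBKPT}. From
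\cite{BR} we take the idea of a function that is convex or concave along
every geodesic and so discards all but a chosen family. The new ingredients
are algebraic walls along which a geodesic applies a M\"obius
transformation to its own coordinates, and a way to assemble them into the
boundary of a ball without creating other bi-infinite geodesics.

\section{Escape and capture time}

\subsection{Definitions}

\begin{definition}
A polynomial $G$ in $n$ variables with integer coefficients is
\emph{admissible} if $0$ is a regular value of $G$, the domain
$\Domain_G=\{G\le0\}$ is diffeomorphic to a closed $n$-ball, and every
point within distance $1$ of $\Domain_G$ has a unique nearest point in it.
The \emph{size} $|G|$ is the number of bits needed to write $G$.
\end{definition}

We give $\Domain_G$ its intrinsic metric $d$, which is \catone\ by
\cite[Theorem 12]{ABG}. Geodesics have unit speed.

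In continuous simple pursuit, the evader moves with speed at most $1$ and
the pursuer moves with unit speed along the geodesic toward it. In the
discrete game, with a fixed step $D\in(0,2)$, the evader moves at most $D$
in each period of length $D$, while the pursuer moves $D$ toward the
evader's previous position. The separation $L$ never increases. We say that
\emph{the evader can escape} if some play with initial separation less than
$\pi$ has $\lim L>0$ in the continuous game, or $\lim L>D$ in the discrete
one. Otherwise \emph{the pursuer always wins}. The two games give the same
notion:

\begin{theorem}[{\cite[Propositions 16 and 23]{ABG}}]\label{thm:abg}
On a compact \catone\ space, the evader can escape if and only if there is
a bi-infinite local geodesic.
\end{theorem}

The cited propositions give necessity. For sufficiency, let the players run
along the local geodesic at separation $2$.

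Our Turing machines are deterministic and have one tape. A
\emph{configuration} is a state together with an arbitrary bi-infinite
tape, indexed relative to the head. A \emph{run} is a sequence of
successive configurations; it may start anywhere. A configuration is
\emph{immortal} if its run is infinite, \emph{periodic} if its run returns
to it, and \emph{recursive} if its tape is a computable sequence. A curve
is \emph{computable} if its values at rational times can be computed to any
precision.

\subsection{Lower bounds}

\begin{theorem}\label{thm:main}
Fix $n\ge9$, and let $G$ range over admissible polynomials in $n$
variables.
\begin{enumerate}
\item[(a)] No algorithm decides, given $G$, whether the evader can escape
simple pursuit on $\Domain_G$.
\item[(b)] For every computable $f:\mathbb N\to\mathbb N$ there is a $G$
such that the pursuer always wins on $\Domain_G$, and yet in some play the
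separation equals $2$ from time $0$ to time $f(|G|)$.
\item[(c)] No algorithm decides, given $G$, whether $\Domain_G$ has a
closed local geodesic.
\item[(d)] There is a $G$ such that the evader can escape on $\Domain_G$,
but no bi-infinite local geodesic of $\Domain_G$ is closed or computable.
\end{enumerate}
\end{theorem}

All four parts come from the next theorem, whose proof occupies Sections
\ref{sec:machines}--\ref{sec:geodesics}.

\begin{theorem}\label{thm:simulation}
There is an algorithm that, given a Turing machine $M$ and $n\ge9$,
produces an admissible $G$ in $n$ variables with the following properties.
\begin{enumerate}
\item[(a)] If $M$ has a run of $k$ steps, then $\Domain_G$ has a local
geodesic of length $k$.
\item[(b)] $\Domain_G$ has a bi-infinite local geodesic if and only if $M$
has an immortal configuration.
\item[(c)] $\Domain_G$ has a closed local geodesic if and only if $M$ has a
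periodic configuration.
\item[(d)] If $\Domain_G$ has a computable bi-infinite local geodesic, then
$M$ has a recursive immortal configuration.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}, assuming Theorem
\ref{thm:simulation}]
Parts (a) and (c) follow from Theorem \ref{thm:abg} and the undecidability
results in Theorem \ref{thm:tm}(a),(b) of the appendix.

Suppose Part (b) fails for $f$. Given $M$, compute $G$ and put
$k=f(|G|)+4$. If $M$ has a run of $k$ steps, the players can keep
separation $2$ along a local geodesic until time $f(|G|)$. By our
supposition the evader can then escape, so $M$ has an immortal
configuration. The converse is obvious. But the existence of a run of $k$
steps is decidable, because such a run inspects only cells within distance
$k$ of the head. This contradicts Theorem \ref{thm:tm}(a).

For Part (d), take the machine of Theorem \ref{thm:tm}(c), which has
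immortal configurations but no recursive ones. We need only check that it
has no periodic configuration. If over one period the head had nonzero
displacement, the tape would be eventually periodic in both directions,
hence recursive. If the displacement were zero, the run would visit
finitely many cells, and blanking the others would give a recursive
immortal configuration.
\end{proof}

\subsection{An upper bound}

The capture problem is no harder than the halting problem, so Theorem
\ref{thm:main}(a) cannot be raised to a higher level of undecidability.

\begin{prop}
There is an algorithm that, given an admissible $G$, halts if and only if
the pursuer always wins on $\Domain_G$.
\end{prop}

\begin{proof}
For $k\ge2$, consider the following statement. There are points
$p_0,\dots,p_{k^2}$ of $\Domain_G$ with $|p_{i+1}-p_i|\le1/k$, such that no
pair $p_i,p_{i+k}$ is joined by a chain in $\Domain_G$ of $k$ steps, each
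of Euclidean length at most $(k-1)/k^2$. Tarski's algorithm decides this
statement. We test $k=2,3,\dots$ and halt when it fails.

By (\ref{eq:reach}), such a chain would give
$d(p_i,p_{i+k})\le(1-k^{-1})(1+k^{-2})<1$. So points spaced $1/k$ apart on
a bi-infinite local geodesic verify the statement for every $k$.

Conversely, suppose it holds for every $k$. Then
$d(p_i,p_{i+1})\le(1+k^{-2})/k$. Also $d(p_i,p_{i+k})>1-1/k$, since
otherwise we could subdivide a geodesic to get a chain. Parametrize the
broken geodesic through the $p_i$ on $[-k/2,k/2]$, with time $1/k$ for each
piece. A subsequence converges to a $1$-Lipschitz curve $\gamma$ with
$d(\gamma(t),\gamma(t+1))\ge1$ for all $t\in\R$. This is a bi-infinite
local geodesic.
\end{proof}

\section{Machines}\label{sec:machines}

Write a configuration of $M$ as a pair of infinite words. The first lists
the cells to the left of the head, reading outward. The second lists the
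state, the scanned cell and the cells to its right. A step of $M$ applies
one of finitely many \emph{rules} $(X,Y)\to(X',Y')$, which replace the
prefixes $X,Y$ of the two words by $X',Y'$. If in state $q$ the machine
reads $s$, writes $s'$ and enters $q'$, then a move to the right is the
rule $(\varnothing,qs)\to(s',q')$. A move to the left gives a rule
$(s'',qs)\to(\varnothing,q's''s')$ for each tape letter $s''$, and a step
without a move gives $(\varnothing,qs)\to(\varnothing,q's')$. Number the
rules $i=1,\dots,m$; we may assume $m\ge1$.

For each state or tape letter $c$, choose an increasing affine map
$\sigma_c$ with rational coefficients, so that the intervals
$\sigma_c([0,1])$ are disjoint and lie in $I=(0,1)$. Let $J\subset I$ be a
closed interval with rational ends that contains them all. For a word
$W=c_1\cdots c_k$ put $\sigma_W=\sigma_{c_1}\circ\dots\circ\sigma_{c_k}$.
To rule $i$ we attach a map of the plane, a closed box and a larger open
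box:
\[
g_i=(\sigma_{X'}\sigma_X^{-1})\times(\sigma_{Y'}\sigma_Y^{-1}),\qquad
A_i=\sigma_X(J)\times\sigma_Y(J),\qquad
U_i=\sigma_X(I)\times\sigma_Y(I).
\]
An \emph{orbit} is a sequence of points $b^k$ and rules $i_k$ with
$b^k\in U_{i_k}$ and $b^{k+1}=g_{i_k}(b^k)$. It is \emph{safe} if always
$b^k\in A_{i_k}$. The margin between $A_i$ and $U_i$ will leave room for
polynomial approximation.

\begin{lemma}\label{lem:code}
\begin{enumerate}
\item[(a)] Every run of $M$ gives a safe orbit with the same number of
steps, which is periodic if the run is.
\item[(b)] There is a map $\kappa$ from $\bigcup U_i$ to configurations
that takes infinite orbits to infinite runs, and points with computable
coordinates to recursive configurations.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part (a), code an infinite word $c_1c_2\cdots$ by the unique point of
$\bigcap_k\sigma_{c_1\cdots c_k}(J)$.

For Part (b), let $e(t)$, for $t\in I$, be the finite or infinite word
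whose prefixes are the words $W$ with $t\in\sigma_W(I)$. Then
$e(\sigma_Wt)=We(t)$. So if $b=(b_1,b_2)\in U_i$, the words $e(b_1),e(b_2)$
begin with $X,Y$, and $g_i$ replaces these prefixes by $X',Y'$. Form
$\kappa(b)$ from the two words by padding them with blanks if they are
finite, and replacing by a blank every state other than the first letter of
$e(b_2)$. This operation does not touch the prefixes, so it commutes with
rule $i$. Finally, let $t$ be computable. If $e(t)$ is infinite, we find
its prefix of length $k$ by waiting until $t$ is seen to lie in one of
finitely many disjoint open intervals. If it is finite, there is nothing to
prove.
\end{proof}

From now on we identify $\R\cup\{\infty\}$ with the unit circle
$\T\subset\C$ by $t\mapsto(t-\sqrt{-1})/(t+\sqrt{-1})$. Then $A_i$ and
$U_i$ lie in $\T^2$. Each factor of $g_i$ becomes a M\"obius transformation
that preserves $\T$ and has coefficients in $\mathbb Q(\sqrt{-1})$.

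\section{Walls}\label{sec:walls}

We work in $\R^8=\R^2\times\C^3$, with points $(w,x_1,x_2,x_3)$. The first
factor is the \emph{base} and the $x_j$ are \emph{registers}. At most
times, two registers store a point of $\T^2$ in their arguments and the
third is zero. \emph{Profile space} is $\R^2\times\R^3$, with points
$(w,r)$, and the $r_j$ are \emph{radii}. Each $a\in\T^3$ defines a linear
isometric embedding of profile space, the \emph{lift}
\[
\iota_a(w,r)=(w,r_1a_1,r_2a_2,r_3a_3).
\]

\subsection{The track}

For each rule $i$ we draw a closed polygon $v^i_0v^i_1\cdots v^i_8$ in
profile space, whose vertices have these radii:
\[
\begin{array}{c|ccccccccc}
 &v_0&v_1&v_2&v_3&v_4&v_5&v_6&v_7&v_8\\ \hline
r_1&1&0&0&0&1&1&1&1&1\\
r_2&1&1&1&1&1&0&0&0&1\\
r_3&0&0&1&0&0&0&1&0&0
\end{array}
\]
In the base, put $v^i_0$ at $(i,0)$ and $v^i_8$ at $(-i,0)$. Then place the
other vertices one at a time at rational points, avoiding every line
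through two vertices already placed. The lines in the base that carry the
edges are the \emph{track lines}, oriented as the polygons are. All the
closing edges $v^i_8v^i_0$ lie over one of them, the \emph{trunk}. Every
other track line passes through just two vertices.

We round the corners with the curve $C=\{h=0\}$, where
\[
h(u,s)=1-u^2-(s-2u^2)^2 .
\]
It has the parametrization $(\cos\theta,\ \sin\theta+2\cos^2\theta)$, and
its curvature has the sign of $1-4\sin^3\theta$. Thus $C$ is an oval with
one dent. Let $C^+$ be the closed arc on which the curvature is
nonnegative. It contains the graph of the strictly convex function
$2u^2-\sqrt{1-u^2}$, and $C$ lies on or above that graph. So the tangent
lines at the points $p^\pm=(\pm\frac35,-\frac2{25})$ of the graph meet $C$
nowhere else. Take the rational affine coordinates $(\xi,\eta)$ in which
these lines are the axes, $p^-=(1,0)$ and $p^+=(0,1)$. Then $C$ lies in the
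quadrant $\xi,\eta\ge0$. Orient $C^+$ so that $p^-$ precedes $p^+$.

Let $v$ be a vertex, with predecessor $v^-$ and successor $v^+$.
Parametrize the plane $\Pi_v$ through these three points by
\[
(\xi,\eta)\mapsto v+\delta\xi\,(v^--v)+\delta\eta\,(v^+-v).
\]
Let $\Gamma_v\subset\Pi_v$ be the image of $C$, and $C_v\supset C_v^+$ the
projections to the base of the images of $C\supset C^+$. We write $p_v^\pm$
for the images of $p^\pm$ in either space. Since $\Pi_v$ projects
isomorphically onto the base, $h$ and the radii on $\Pi_v$ are functions of
$w$. We denote them by $h_v(w)$ and $r_j(w)$, with $v$ understood in the
latter.

Fix a rational $\delta\in(0,\frac14]$ so small that the $C_v$ are disjoint,
that $C_v$ meets only the two track lines through $v$, and that every
radius equal to $1$ at $v$ is positive on $\Gamma_v$. Then $C_v^+$ touches
the incoming track line only at $p_v^-$ and the outgoing one only at
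$p_v^+$, with matching orientations.

The table shows that there are two kinds of vertex.
\begin{itemize}
\item At an \emph{even} vertex, one radius vanishes on all of $\Pi_v$ and
the other two are positive on $\Gamma_v$. Put $\Theta_v=\T^3$.
\item At an \emph{odd} vertex, one radius is identically $1$ and the others
are $r_j=\delta\xi$ and $r_l=\delta\eta$. For $v^i_1,v^i_3,v^i_5,v^i_7$ the
pair $(j,l)$ is $(1,3)$, $(3,1)$, $(2,3)$, $(3,2)$. Let $g_v$ be,
respectively, the first factor of $g_i$, the identity, the second factor of
$g_i$, and the identity. Put $\Theta_v=\{a\in\T^3:a_l=g_v(a_j)\}$.
\end{itemize}

\begin{definition}
The \emph{wall} at $v$ is $V_v=\bigcup_{a\in\Theta_v}\iota_a(\Gamma_v)$,
and the curves $\iota_a(\Gamma_v)$ in this union are its \emph{leaves}. Put
$V=\bigcup_vV_v$.
\end{definition}

In passing from $p_v^-$ to $p_v^+$, a leaf of an odd wall empties register
$j$ and fills register $l$ with the transformed argument.

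\subsection{Equations for the walls}

Let $H_v$ be the polynomial on profile space obtained by composing
orthogonal projection onto $\Pi_v$ with $h$. Along $\Gamma_v$, its gradient
is a nonzero inward normal to $\Gamma_v$ in $\Pi_v$. Define a vector field
along $V$ by
\[
N=\iota_a(\nabla H_v)\quad\text{on the leaf }\iota_a(\Gamma_v).
\]
This is well defined. A point of $V_v$ determines $a_j$ unless $r_j$
vanishes on $\Pi_v$, and in that case $H_v$ does not depend on $r_j$. Over
$C_v^+$ the acceleration of a unit-speed leaf is a nonnegative multiple of
$N$, and over $p_v^\pm$ it is a positive multiple.

\begin{lemma}\label{lem:equations}
There are polynomials $\phi$ and $F_0$ on $\R^8$, with rational
coefficients, such that:
\begin{enumerate}
\item[(a)] $\phi\ge0$, its zero set is $V$, and $\phi\to\infty$ at
infinity;
\item[(b)] on $V$, $F_0$ vanishes and $\nabla F_0$ is a positive multiple
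of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $v$ and put $\phi_v=h_v(w)^2+\sum_j(|x_j|^2-r_j(w)^2)^2$. If $v$ is
odd, with $g_v(a)=(\alpha a+\beta)/(\mu a+\nu)$, add the term
\[
\bigl|x_l(\mu x_j+\nu r_j(w))-r_l(w)(\alpha x_j+\beta r_j(w))\bigr|^2 .
\]
Where the other terms vanish and $r_jr_l>0$, this term vanishes exactly
when $a_l=g_v(a_j)$. Where they vanish and $r_jr_l=0$, it imposes no
condition. So $\phi_v$ has zero set $V_v$. It tends to infinity at
infinity, because $|h|$ does. Take $\phi=\prod\phi_v$.

Next, whenever $r_j$ does not vanish on all of $\Pi_v$, we extend $a_j$
from $V_v$ to a rational function $\hat a_j:\R^8\dashrightarrow\C$ whose
denominator has no zero on $V_v$. If $r_j>0$ on $\Gamma_v$, take
$\hat a_j=x_j/r_j(w)$. For the pair $(j,l)$ at an odd vertex, put
$\omega=\mu x_l-\alpha r_l(w)$. On $V_v$ we have
\[
r_ja_j=x_j,\qquad \omega a_j=\beta r_l-\nu x_l,\qquad
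\omega=r_l\,\frac{\mu\beta-\alpha\nu}{\mu a_j+\nu}.
\]
Since $r_j$ and $r_l$ have no common zero on $\Gamma_v$, we may take
\[
\hat a_j=\frac{r_j(w)x_j+\bar\omega\,(\beta r_l(w)-\nu x_l)}
{r_j(w)^2+|\omega|^2},\qquad \hat a_l=g_v(\hat a_j).
\]

Now put
$\rho_j=\langle x_j,\hat a_j\rangle-\frac12r_j(w)(|\hat a_j|^2-1)$, using
the real inner product on $\C$. At a point of $V_v$ we have $\rho_j=r_j$.
The two terms containing $d\hat a_j$ cancel there, so
$d\rho_j=\langle dx_j,a_j\rangle$. If $r_j$ vanishes on $\Pi_v$, put
$\rho_j=0$. Then $H_v(w,\rho_1,\rho_2,\rho_3)$ vanishes on $V_v$ and has
gradient $N$ there. Multiplying it by the square of a denominator with no
zero on $V_v$, we get a polynomial $F_v$. Take
\[
F_0=\sum_vF_v\prod_{v'\ne v}\phi_{v'} .
\]
On $V_v$ only the term indexed by $v$ contributes to $F_0$ or $\nabla F_0$,
because $\phi_v$ and $\nabla\phi_v$ vanish there.
\end{proof}

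\subsection{Open and blocked routes}

For an edge $vv^+$ not over the trunk, take the segment from $p_v^+$ to
$p_{v^+}^-$ in profile space. Over the trunk, take the single segment with
radii $(1,1,0)$ that spans all the points $p_v^\pm$ on it. The lifts of
these segments by the maps $\iota_a$, $a\in\T^3$, are \emph{flights}. Let
$K^-$ be the union of all flights, except that for the edge $v^i_0v^i_1$ we
keep only those with $(a_1,a_2)\in A_i$. This set is compact.

A flight meets $V$ only over points $p_v^\pm$, and there it is tangent to a
leaf. Indeed, on an edge at an odd vertex one of $r_j,r_l$ vanishes, so we
can change $a$ to lie in $\Theta_v$ without changing the flight.

A \emph{bitangent} is a nondegenerate segment in the base that is tangent
to $\bigcup C_v$ at both ends. There are finitely many. Otherwise, by
semialgebraicity, some smooth one-parameter family of lines would have two
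distinct points of tangency on each line, whereas such a line touches the
envelope of the family at only one point.

On each bitangent that does not lie in a track line, choose a point lying
on no track line and no $C_v$. Call this finite set $B$. For each rule $i$,
choose a point $w_i$ of the base under the interior of the flights of
$v^i_0v^i_1$, and on no other track line. Let $K^+$ consist of
\begin{itemize}
\item all points of $\R^8$ over $B$;
\item for each $i$, the points over $w_i$ of the flights of $v^i_0v^i_1$
with $(a_1,a_2)\notin U_i$.
\end{itemize}
The set $K^+$ is closed and disjoint from $V\cup K^-$. All choices in this
section can be made effectively, with real algebraic coordinates, by
Tarski's algorithm. So we can compute semialgebraic descriptions of $V$,
$N$ and $K^\pm$.

\begin{remark}
The dent in $C$ is essential. Without it every leaf would become a closed
geodesic. With it, a path around a wall must leave along a bitangent, and
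$B$ blocks that route.
\end{remark}

\section{Polynomial balls}\label{sec:balls}

Write points of $\R^n$ as $(p,z)$, with $p\in\R^{n-1}$ and \emph{height}
$z$. Regard $\R^8$ as a coordinate subspace of $\{z=0\}$. If $n>9$, add to
$\phi$ the squares of the remaining coordinates of $p$. For $R,z_0>0$ put
\[
Q(p,z)=\frac{|p|^2}{R^2}+\frac{(z-z_0)^2}{4z_0^2}.
\]

\begin{prop}\label{prop:G}
There are rational $R,z_0>0$ and a polynomial $G$ with rational
coefficients such that:
\begin{enumerate}
\item[(a)] $G>0$ where $Q\ge2$, and $0$ is a regular value of
$(1-\tau)G+\tau(Q-1)$ for every $\tau\in[0,1]$;
\item[(b)] at each zero of $G$ outside $V$, either $\partial_zG<0$ or
$\Hess G$ is positive definite;
\item[(c)] on $V$, $G$ vanishes and $\nabla G$ is a positive multiple of
$N$;
\item[(d)] $G\le0$ on $K^-$ and $G>0$ on $K^+$.
\end{enumerate}
\end{prop}

\begin{proof}
We first build a smooth function $G_1$, and then approximate it without
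disturbing it along $V$.

Let a flight meet $V$ with unit tangent $T$. Differentiate $F_0=0$ twice
along the leaf tangent to it. This gives $dF_0(T)=0$ and
$\Hess F_0(T,T)<0$. By compactness there is an $\epsilon>0$ such that the
second derivative of $F_0$ along each flight is at most $-\epsilon$ within
distance $\epsilon$ of its points of contact with $V$. In particular
$F_0<0$ at the points of $K^-\setminus V$ near $V$. A partition of unity
now gives a smooth function $F_1$ on $\R^{n-1}$ that equals $F_0$ near $V$,
is negative on $K^-\setminus V$, and is positive on $K^+$. Put
\[
\Phi=F_1(p)-z\phi(p)-z^3,\qquad G_0=F_0(p)-z\phi(p)-z^3 .
\]

Choose $R$ so that $|p|\le R/2$ on $V\cup K^-$; then $Q\le\frac12$ there.
Choose $z_0$ so that $\Phi\le-2$ whenever $|p|\le2R$ and $z\ge z_0/2$. Let
$\psi$ be a smooth even convex function with $\psi(s)=|s|$ for
$|s|\ge\frac14$, and put $\smax(s,t)=\frac12(s+t+\psi(s-t))$. This function
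lies between $\max(s,t)$ and $\max(s,t)+\frac18$, and equals $\max(s,t)$
when $|s-t|\ge\frac14$. Its partial derivatives are nonnegative and have
sum $1$. Define
\[
G_1=\smax(\Phi,\,Q-1).
\]
Then $G_1=G_0$ near $V$, $G_1<0$ on $K^-\setminus V$, $G_1>0$ on $K^+$, and
$G_1\ge1$ where $Q\ge2$.

Split $\{Q\le2\}$ into an \emph{upper part} $z\ge z_0/2$ and a \emph{lower
part} $z\le z_0/2$. On the upper part $G_1=Q-1$. On the lower part
$\partial_zQ<0$ and $\partial_z\Phi=-\phi-3z^2$. Put $\Psi=\phi+z^2$, whose
zero set is $V$. Since $G_1=\Phi$ near $V$, compactness gives a constant
$c>0$ with
\begin{equation}\label{eq:drift}
\partial_zG_1\le-c\Psi\quad\text{on the lower part.}
\end{equation}

The function $(G_1-G_0)/\Psi^2$, extended by zero over $V$, is smooth. Let
$P$ be a polynomial with rational coefficients that is $C^2$-close to it on
$\{Q\le4\}$. For a large integer $k$, put
\[
G=G_0+\Psi^2\bigl(P+(Q/3)^k\bigr).
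\]
Where $2\le Q\le4$ we have $G>0$, because $G_1\ge1$ and the last term is
nonnegative. Where $Q\ge4$, $\Psi$ is bounded below by a positive constant,
so the last term dominates for large $k$ and again $G>0$. On $\{Q\le2\}$,
\[
G=G_1+\Psi^2E,
\]
where $E$ is as $C^2$-small as we please.

The term $\Psi^2E$ and its gradient vanish on $V$, and $\partial_zG_0=0$
there. This gives (c). On the lower part,
$|\partial_z(\Psi^2E)|\le c\Psi/2$ for small $E$, so (\ref{eq:drift}) gives
$\partial_zG<0$ off $V$. On the upper part, $G$ is $C^2$-close to $Q-1$.
These two facts give (b).

They also give the regularity in (a). On the upper part all the functions
in question are $C^1$-close to $Q-1$. On the lower part their
$z$-derivatives are negative, except when $\tau=0$ and the point lies in
$V$, where (c) applies.

For (d), note that $G_1$ is bounded away from zero on the compact set
$K^+\cap\{Q\le2\}$. Decrease $\epsilon$ so that $G_1=G_0$ within distance
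$\epsilon$ of $V$. Along a flight, $G$ and its derivative vanish at each
point of contact with $V$. For small $E$, its second derivative is negative
within distance $\epsilon$ of that point, so $G\le0$ there. On the rest of
$K^-$, $G_1$ is bounded above by a negative constant.
\end{proof}

Conditions (a)--(d) are decidable for any given $R,z_0,G$. We can therefore
find such a triple by enumeration. Put $\Domain=\{G\le0\}$. By (a), the
compact domains $\{(1-\tau)G+\tau(Q-1)\le0\}$ form an isotopy from
$\Domain$ to a solid ellipsoid, so $\Domain$ is a smooth ball.

Points sufficiently near a smooth compact domain have unique nearest points
in it. Hence some dilation of $\Domain$ by a positive integer satisfies the
last condition for admissibility, and Tarski's algorithm finds one.
Dilating and clearing denominators gives the polynomial of Theorem
\ref{thm:simulation}. Dilation preserves local geodesics and does not
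shorten them, so it suffices to prove that theorem for $\Domain$.

\section{Local geodesics}\label{sec:geodesics}

Given a rule $i$ and $b\in\T^2$, we define a $C^1$ curve in $\R^8$, the
\emph{lap} with rule $i$ and \emph{datum} $b$. Start on the closing edge of
polygon $i$, over the origin of the base. Go once around the polygon,
replacing each corner $v$ by the arc of $\Gamma_v$ from $p_v^-$ to $p_v^+$
that lies over $C_v^+$. Lift this curve by $\iota_a$, starting with
$(a_1,a_2)=b$. On the edge before each odd vertex, where $r_l=0$, reset
$a_l$ to $g_v(a_j)$.

The lap runs from $(0,b,0)$ to $(0,g_i(b),0)$, and both of its ends point
along the trunk. Its length is at least $2i(1-2\delta)\ge1$.

\begin{lemma}\label{lem:laps}
The laps of a safe orbit join to form a local geodesic of $\Domain$.
\end{lemma}

\begin{proof}
The joined curve is $C^1$ and piecewise smooth. Its straight parts lie in
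$K^-\subset\Domain$. Its curved parts are arcs of leaves over $C_v^+$. By
Proposition \ref{prop:G}(c), these lie in $\partial\Domain$ and their
acceleration is a nonnegative multiple of $\nabla G$. Apply Theorem
\ref{thm:geodesic}.
\end{proof}

The converse is the main step.

\begin{prop}\label{prop:classify}
Every bi-infinite local geodesic of $\Domain$, reversed if necessary, is a
succession of laps whose rules and data form an orbit.
\end{prop}

\begin{proof}
Let $\gamma$ be such a geodesic. By Theorem \ref{thm:geodesic},
$\gamma''=\lambda\nabla G$ almost everywhere, with $\lambda\ge0$. We use
twice the fact that the second derivative of a function with Lipschitz
derivative vanishes almost everywhere on the zero set of the function.

\emph{Step 1: the curve bends only on the walls.} At almost every time with
$\lambda>0$,
\[
0=(G\circ\gamma)''=\Hess G(\gamma',\gamma')+\lambda|\nabla G|^2,
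\]
so $\Hess G$ is not positive definite. By Proposition \ref{prop:G}(b),(c),
at such a time either $\partial_zG<0$, or $\gamma\in V$ and
$\partial_zG=0$. Thus the height of $\gamma$ is a concave function on $\R$.
It is bounded, hence constant. So $\gamma\in V$ at almost every time with
$\lambda>0$, and after rescaling $\lambda$ we may write
$\gamma''=\lambda N$.

Let $Z\subset\R$ be the support of the measure $\lambda\,dt$. Then
$\gamma(Z)\subset V$, and $Z$ has no isolated points. It is unbounded in
both directions, since $\Domain$ contains no Euclidean ray. The coordinates
of $\gamma$ outside $\R^8$ are affine and bounded, and they vanish on $Z$.
So $\gamma=(w,x_1,x_2,x_3)$ lies in $\R^8$.

\emph{Step 2: the base curve follows the track.} For $t\in Z$ the point
$w(t)$ lies on some $C_v$, and $w'(t)$ is tangent to $C_v$ because $t$ is
not isolated in $Z$. Let $N_0$ be the base component of $N$. Since
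$H_v=h_v(w)$ on $\Pi_v$ and $\nabla H_v$ is parallel to $\Pi_v$, we have
$\langle\nabla h_v,N_0\rangle=|\nabla H_v|^2>0$. Differentiating $h_v(w)$
twice gives, almost everywhere on $Z$,
\begin{equation}\label{eq:base}
\lambda\,|\nabla H_v|^2=-\Hess h_v(w',w').
\end{equation}
Where $\lambda>0$, this says that $w'\ne0$ and that $C_v$ has positive
curvature at $w$. Hence $w(Z)\subset\bigcup C_v^+$.

Equation (\ref{eq:base}) also gives $|w''|\le\mathrm{const}\,|w'|^2$ almost
everywhere on $\R$. As $|w'|\le1$ and $w'$ is not identically zero,
Gronwall's inequality shows that $w'$ never vanishes. Then $1/|w'|$ is
Lipschitz, so $w$ has infinite length on every half-line.

On each component of $\R\setminus Z$, $w$ traces a bitangent. The curve
$\gamma$ avoids $K^+$, so $w$ avoids $B$. The bitangent therefore lies in a
track line, and its ends are among the points $p_v^\pm$. The lengths of
these components are thus bounded below, and $Z$ is a locally finite union
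of disjoint nondegenerate closed intervals. On each of them $w$ moves
monotonically along one arc $C_v^+$. That arc has finite length, so the
interval is bounded.

The orientations of arcs and track lines agree wherever they meet.
Reversing $\gamma$ if necessary, we may assume that $w$ always moves in the
positive direction. On each interval of $Z$ it then runs from $p_v^-$ to
$p_v^+$. After that it follows the outgoing line of $v$ to a point
$p_{v'}^-$, so this line is the incoming line of $v'$. If $v$ is not of the
form $v^i_8$, then $v'=v^+$. Otherwise $v'=v^{i'}_0$ for some rule $i'$.
Hence $w$ is the base projection of a bi-infinite succession of laps.

\emph{Step 3: the registers follow the leaves.} Almost everywhere on $Z$,
$x_j$ and $x_j''$ are real multiples of the same $a_j$. Off $Z$ we have
$x_j''=0$. So the angular momentum $\operatorname{Im}(\bar x_jx_j')$ is
constant. It is zero, because $x_1,x_2,x_3$ vanish on the walls at
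$v^i_2,v^i_6,v^i_0$ respectively. Hence $x_j/|x_j|$ is constant on every
interval on which $x_j\ne0$.

In the interior of an interval of $Z$, each $|x_j|=r_j(w)$ is either
positive throughout or identically zero. So on that interval $\gamma$ runs
along a single leaf $\iota_a(\Gamma_v)$. It leaves along the tangent line
of this leaf, which is the lift of the next edge by the same $\iota_a$. The
two radii that do not vanish on this edge are still positive at $p_{v'}^-$.
The next leaf therefore has the same arguments in those two registers.

This shows that $\gamma$ is a succession of laps. A lap with rule $i$
passes over $w_i$ outside $K^+$, so its datum $b$ lies in $U_i$. The next
datum is $g_i(b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simulation}]
Part (a) follows from Lemmas \ref{lem:code}(a) and \ref{lem:laps}. By the
same lemmas, a periodic configuration gives a closed local geodesic, and an
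immortal one gives a local geodesic defined on $[0,\infty)$. In the latter
case a subsequence of its time translates converges to a bi-infinite local
geodesic, since $\Domain$ is compact and local geodesics minimize on
intervals of a fixed length.

Conversely, a bi-infinite local geodesic gives an infinite orbit by
Proposition \ref{prop:classify}, and hence an immortal configuration by
Lemma \ref{lem:code}(b). If the geodesic is closed, the orbit is periodic,
and so is the configuration. This proves Parts (b) and (c).

For Part (d), evaluate a computable geodesic at a rational time when it is
on a flight over the trunk. There $(x_1,x_2)$ is the datum $b$ of a lap. So
$b$ is computable, and $\kappa(b)$ is recursive and immortal.
\end{proof}

\begin{remark}
The pursuer in Theorem \ref{thm:main} is bound to simple pursuit, and we
make no claim about optimal play. The dimension is fixed, but the degree of
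$G$ depends on the machine. For $n\le2$ every admissible domain is
\catzero, so the pursuer always wins. We do not know whether the capture
problem is decidable for $3\le n\le8$.
\end{remark}

\appendix

\section{Background}

In a \catone\ space, a local geodesic of length at most $\pi$ is minimizing
\cite[Proposition II.1.4]{BH}. If $G$ is admissible, then $\Domain_G$ has
reach at least $1$. By \cite[Theorem 1]{BLW}, for $p,q\in\Domain_G$ with
$|p-q|\le1$,
\begin{equation}\label{eq:reach}
d(p,q)\le2\arcsin\frac{|p-q|}{2}\le|p-q|+|p-q|^3 .
\end{equation}

Local geodesics of a smooth domain have the following description.

\begin{theorem}[\cite{ABB,Canino}]\label{thm:geodesic}
Let $\Domain=\{G\le0\}\subset\R^n$ be compact, where $G$ is smooth and has
$0$ as a regular value. A unit-speed curve $\gamma$ in $\Domain$ is a local
geodesic if and only if it is $C^1$, its derivative is Lipschitz, and
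$\gamma''=\lambda\nabla G(\gamma)$ almost everywhere, with $\lambda\ge0$
and $\lambda=0$ at times when $\gamma\notin\partial\Domain$.
\end{theorem}

By \emph{Tarski's algorithm} we mean effective quantifier elimination over
the reals \cite{BPR}. It decides any first-order sentence built from
polynomial inequalities with real algebraic coefficients. It also finds a
point with real algebraic coordinates in any nonempty set defined by such a
formula.

Finally, we use three results about machines started in arbitrary
configurations. As before, the tape is indexed relative to the head.

\begin{theorem}\label{thm:tm}
\begin{enumerate}
\item[(a)] {\em (Hooper \cite{Hooper})} It is undecidable whether a given
Turing machine has an immortal configuration.
\item[(b)] {\em (Kari and Ollinger \cite{KO})} It is undecidable whether a
given Turing machine has a periodic configuration.
\item[(c)] {\em (Jeandel \cite{Jeandel})} Some Turing machine has an
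immortal configuration but halts from every recursive configuration.
\end{enumerate}
\end{theorem}

\end{document}
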